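\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}

\title{A Step-Size-Adaptive No-U-Turn Sampler with a\\ Dimension-Free Spectral Gap on Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
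Bou-Rabee, Carpenter, Kleppe and Marsden proved that the step size of the no-U-turn sampler (NUTS) can be adapted to the current state without losing reversibility. Reversibility gives no rate of convergence, and their sampler can fail to have a spectral gap even on a normal target. We strengthen their theorem for a variant in which every leapfrog iterate is a candidate and the step-size probabilities enter the selection weights. The variant is reversible without an accept/reject step, and it has a spectral gap under local conditions on the step-size rule. A single rule, which needs only evaluations of the potential, gives a gap of at least $c\min(1,h^2/C_P)$ for every positive log-concave density on $\R^d$. Here $h$ is the coarse step size, $C_P$ is the Poincar\'e constant and $c$ is universal. No smoothness or tail condition is assumed. Cheaper local rules cover nonconvex potentials with unbounded curvature, including a funnel posterior.
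\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) samples a density $e^{-U}$ on $\R^d$ by following leapfrog approximations of Hamiltonian trajectories \cite{Duane,Neal11}. The no-U-turn sampler (NUTS) chooses the length of each trajectory automatically, but keeps one step size throughout state space \cite{HG,Betancourt}.

That single step size limits what can be proved. Geometric ergodicity of NUTS is known for potentials with a globally Lipschitz gradient, under further tail conditions \cite{Durmus,Gruffaz}. Mixing bounds are known for Gaussian targets \cite{BO,Gruffaz}. They are also known for smooth strongly log-concave targets, given a warm start and conditions on the U-turn statistics \cite{Bala}. Some restriction on growth is unavoidable: if $U(\theta)=|\theta|^\beta$ in the tails with $\beta>2$, then neither HMC nor NUTS is geometrically ergodic \cite{Livingstone,Gruffaz}.

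Step-size adaptation is meant to remove this restriction. Bou-Rabee, Carpenter, Kleppe and Marsden \cite{BCKM} used Gibbs self-tuning (GIST) \cite{GIST} to choose a step size for each NUTS orbit. Their main theorem states that the resulting chain is reversible. Reversibility has since been proved for adaptation within an orbit, in the WALNUTS sampler \cite{WALNUTS} and in other Hamiltonian samplers \cite{TKB}. Irreducibility and aperiodicity are known for the related AutoStep method \cite{AutoStep}. To our knowledge, no published result gives a convergence rate for step-size-adaptive NUTS. The difficulty is that reversibility suppresses moves between points that prefer different step sizes, and these may be the moves the chain needs.

This paper proves both reversibility and a quantitative spectral gap for a modification of the sampler of \cite{BCKM} (Theorems~\ref{thm:rev} and~\ref{thm:gap}). The main consequence is Theorem~\ref{thm:convex}: with one step-size rule that needs no prior information about the target,
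\[
\gap\ \ge\ c\,\min(1,h^2/C_P)\qquad\text{for every convex $U:\R^d\to\R$ with $\textstyle\int e^{-U}<\infty$.}
\]
The potential may be nondifferentiable and may grow arbitrarily fast. The bound has the best order that exact Hamiltonian dynamics can achieve in time $h$. Some modification of the sampler is necessary, because the statement is false for the original one (Proposition~\ref{prop:nogap}).

The proof is by duality. It combines the $L^2$ method based on Bochner's formula (see \cite{BK}) with a cutoff in time, an idea from the analysis of continuous-time kinetic samplers \cite{CLW,LW,EL}. Kook and Vempala \cite{KV} use a related duality for hit-and-run. The new step is to carry this out on leapfrog orbits with state-dependent step sizes. Only the error of a single step enters, so the orbit never has to be compared with an exact trajectory.

We first review the sampler of \cite{BCKM} and describe the modification. We then give the gap bound and three step-size rules to which it applies, followed by the funnel and normal examples. The general proofs are in Appendix~\ref{app}.

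\section{Short overview of step-size-adaptive NUTS}

Throughout, $\mu=e^{-U}$ is a probability density on $\R^d$ and $U$ is locally Lipschitz. The algorithms use $U$ only up to an additive constant. Let $g$ be a locally bounded Borel function equal to $\nabla U$ almost everywhere. We take $g=\nabla U$ if $U\in C^1$, and we take $g$ to be a subgradient at every point if $U$ is convex. Put $H(\theta,\rho)=U(\theta)+|\rho|^2/2$. The leapfrog map $\Phi_\tau(\theta,\rho)=(\theta',\rho')$ is
\begin{equation}\label{eq:leapfrog}
q=\rho-\tfrac\tau2g(\theta),\qquad \theta'=\theta+\tau q,\qquad \rho'=q-\tfrac\tau2g(\theta').
\end{equation}
As a composition of shears, it is a bijection that preserves Lebesgue measure.

The sampler \texttt{adaptNUTS} of \cite{BCKM} has a coarse step size $h$, a maximum number $M$ of doublings, and a threshold $a_{\min}\in(0,1)$. At \emph{level} $k$, one coarse step consists of $2^k$ leapfrog steps of size $2^{-k}h$. The sampler draws a momentum and a string $B\in\{0,1\}^M$ of doubling directions. It finds the least level $\tilde k\ge1$ at which the range of $H$ over the fine iterates of the orbit is at most $\log(1/a_{\min})$. It then draws $k$ uniformly from $\{\tilde k-1,\tilde k,\tilde k+1\}$ and proposes a coarse iterate of the level-$k$ orbit. Finally, it repeats the search from the proposal and accepts if the result is within one of $k$.

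Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, using the Frobenius norm for matrices. The Dirichlet form and spectral gap of a $\mu$-reversible kernel $P$ are
\[
\cE(f)=\langle f,f-Pf\rangle,\qquad \gap(P)=\inf\{\cE(f):\Var_\mu f=1\}.
\]
If $P$ is also positive semidefinite, then $\chi^2(\nu P^n\,|\,\mu)\le(1-\gap(P))^{2n}\chi^2(\nu\,|\,\mu)$ for every initial law $\nu$.

\section{Step-size-adaptive NUTS as a Gibbs sampler}

A \emph{step-size rule} consists of a countable set of labels $\alpha$, an integer level $k(\alpha)\ge1$ for each label, and a conditional distribution $p(\alpha\mid\theta,\rho,B)$. Often the label is the level itself. The search of \cite{BCKM}, whenever it terminates, is an example.

Given a label, let $N=2^{k(\alpha)}$, and write $[i:j]=\{i,\dots,j\}$. Repeated bisection of the \emph{root} $[0:2^MN-1]$ gives a binary tree of depth $M$. We call its intervals \emph{nodes} and its leaves, which have length $N$, \emph{blocks}. Let $B(n)\in\{0,1\}^M$ list the binary digits of $\lfloor n/N\rfloor$, least significant first. Given iterates $z_n=(\theta_n,\rho_n)$, a node $[i:j]$ is \emph{turning} if it is not a block and
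\[
\rho_i\cdot(\theta_j-\theta_i)<0\quad\text{or}\quad\rho_j\cdot(\theta_j-\theta_i)<0 .
\]

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} \textit{One transition from $\theta$, given $h>0$, $M\ge0$ and a step-size rule.}
\begin{enumerate}
\item Draw $\rho\sim\mathrm{normal}(0,I_d)$, $B\sim\mathrm{uniform}(\{0,1\}^M)$ and $\alpha\sim p(\cdot\mid\theta,\rho,B)$. Set $N=2^{k(\alpha)}$ and $\tau=h/N$.
\item Draw $n_0$ uniformly from the block $I=\{n:B(n)=B\}$. Define $z_n=\Phi_\tau^{\,n-n_0}(\theta,\rho)$, computing iterates as they are needed.
\item While $I$ has a parent with no turning proper subnode, replace $I$ by its parent.
\item Draw $n\in I$ with probability proportional to $e^{-H(z_n)}\,p(\alpha\mid z_n,B(n))$. Return $\theta_n$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 3 is the usual doubling procedure, started from a randomly placed block. It stops when the orbit has a U-turn or the proposed extension has a sub-U-turn. Step 4 differs from \texttt{adaptNUTS} in two ways. All fine iterates are candidates, and the step-size probabilities enter the weights instead of an acceptance ratio. The second idea also appears in WALNUTS \cite{WALNUTS}. A transition uses at most $2^MN$ gradient evaluations for its iterates. For the rules in Section~\ref{sec:rules}, the weights need no further gradients.

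\begin{theorem}\label{thm:rev}
For every step-size rule, the transition kernel $P$ of Algorithm 1 is reversible with respect to $\mu$ and positive semidefinite on $L^2(\mu)$.
\end{theorem}

\section{Step-size selection with a guaranteed spectral gap}\label{sec:rules}

\subsection{A quantitative form of near initial point symmetry}

Let $\cL u=\Delta u-g\cdot\nabla u$. We assume that there are finite constants $C_P,K\ge0$ such that, for all $u\in C_c^\infty(\R^d)$,
\begin{align}
\Var_\mu u&\le C_P\|\nabla u\|^2,\tag{P}\label{P}\\
\|\nabla^2u\|^2&\le2\|\cL u\|^2+K\|\nabla u\|^2.\tag{B}\label{B}
\end{align}
Every log-concave probability measure satisfies \eqref{P} \cite{KLS,Bobkov}. Lemma~\ref{lem:bochner} gives \eqref{B} for all convex potentials, with $K=0$, and for a class of nonconvex ones.

For a label $\alpha$ of level $k$, define
\[
R_\alpha=\sqrt d+4\sqrt k,\qquad r_\alpha=2^{-k}hR_\alpha,\qquad
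\delta_\alpha(\theta)=\sup_{|v|<2r_\alpha}|g(\theta+v)-g(\theta)| .
\]
Thus $R_\alpha$ bounds the momentum with high probability, and $r_\alpha$ is the corresponding length of one step.

Call a rule \emph{$(a,\Lambda)$-regular} if there is a locally finite family of Lipschitz functions $\chi_\alpha\ge0$, with $\sum_\alpha\chi_\alpha=1$ and $\sum_\alpha|\nabla\chi_\alpha|^2\le\Lambda^2$ almost everywhere, for which the following conditions hold. Here $S_\alpha$ is the support of $\chi_\alpha$ and $\Omega_\alpha$ is its closed $2r_\alpha$-neighborhood.
\begin{itemize}
\item[(R1)] $p(\alpha\mid\theta,\rho,B)\ge a$ whenever $\theta\in\Omega_\alpha$.
\item[(R2)] $r_\alpha|g|\le1$ on $\Omega_\alpha$.
\item[(R3)] $\|R_\alpha\delta_\alpha V\|\le h^{-1}\|V\|+\|\nabla V\|$ for every Lipschitz vector field $V$ with compact support in $S_\alpha$.
\end{itemize}

Condition (R1) quantifies the near initial point symmetry sought in \cite{BCKM}: all points of $\Omega_\alpha$ choose $\alpha$ with probability at least $a$. Condition (R2) limits the change of $U$ in one step. In (R3), $R_\alpha\delta_\alpha$ bounds the energy error per unit time, up to a constant. The condition holds if $R_\alpha\delta_\alpha\le1/h$ on $S_\alpha$, but its integrated form also allows $g$ to jump.

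From now on, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:gap}
Suppose that \eqref{P} and \eqref{B} hold and that the step-size rule is $(a,\Lambda)$-regular. Then for every $M\ge0$,
\[
\gap(P)\ \ge\ \frac{c\,a}{1+C_P\,(h^{-2}+K+\Lambda^2)} .
\]
\end{theorem}

\subsection{One rule for every log-concave target}

Convexity lets us bound the gradient on a ball from finitely many values of $U$. Let $j(\theta)$ be the integer nearest to $|\theta|/h$, rounding ties up. The \emph{shell rule} draws $\alpha$ uniformly from $\{j(\theta)-1,j(\theta),j(\theta)+1\}$. With $b=(\alpha+2)h$ and coordinate vectors $e_i$, it computes
\begin{equation}\label{eq:shell}
\begin{aligned}
\Gamma_\alpha&=1+\frac{2h}{b}\Big(\max_{i,\pm}U(\pm2\sqrt d\,b\,e_i)-U(0)\Big),\\
k(\alpha)&=\min\big\{k\ge1:\ 2^k\ge16(\sqrt d+4\sqrt k)^6\,\Gamma_\alpha^3\big\}.
\end{aligned}
\end{equation}
This takes $2d+1$ evaluations of $U$, and the result can be stored for later visits to the same label.

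\begin{theorem}\label{thm:convex}
Let $U:\R^d\to\R$ be convex, and let $C_P$ be the least constant in \eqref{P}. For every $h>0$ and $M\ge0$, Algorithm 1 with the shell rule satisfies
\[
\gap(P)\ \ge\ c\,\min(1,h^2/C_P).
\]
\end{theorem}

\begin{remark}
For smooth $U$, consider exact HMC with a state-independent duration of at most $h$. Stationarity and the Cauchy--Schwarz inequality give $\cE(f)\le h^2\|\nabla f\|^2/2$, so its gap is at most $\min(2,h^2/(2C_P))$. Theorem~\ref{thm:convex} matches this up to a universal factor.
\end{remark}

The shell rule is conservative, with $N\le C(d+\log\Gamma_\alpha)^3\Gamma_\alpha^3$. The stationary mean of $N$ is finite if $U$ grows at most polynomially, but it need not be finite in general. Smooth targets admit cheaper rules.

\subsection{Local rules for smooth targets}

Let $U\in C^2$, and suppose we know a function $L>0$ such that $|\nabla^2U|_\op\le L$ and $\log L$ is $\Lambda_0$-Lipschitz. For a polynomial of degree $m+2$, we can take a multiple of $(1+|\theta|/h)^m$, with $\Lambda_0=m/h$. Define functions of $\theta$ by
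\begin{equation}\label{eq:envelope}
A=1+h\Lambda_0+h^2L+h|g|/\sqrt d,\qquad y=\log_2(2^{12}dA),\qquad \ell=y+\log_2(1+y/d).
\end{equation}
The \emph{curvature rule} rounds $\ell(\theta)$ to the nearest integer $\tilde k$ and, as in \cite{BCKM}, draws the level uniformly from $\{\tilde k-1,\tilde k,\tilde k+1\}$.

\begin{corollary}\label{cor:curv}
Under \eqref{P} and \eqref{B}, the curvature rule gives
\[
\gap(P)\ge\frac{c}{1+C_P(h^{-2}+K+\Lambda_0^2)} .
\]
A transition from $\theta$ uses at most $C2^MA(\theta)(d+\log A(\theta))$ gradient evaluations, and
$\int A\,d\mu\le2\big(1+h\Lambda_0+h^2\int L\,d\mu\big)$.
\end{corollary}

Apart from the logarithm, the stationary cost is governed by the mean of $L$ rather than its supremum.

The last rule needs no curvature bound as input. The \emph{gradient rule} sets $\tilde k=\lfloor2\log_2(2+|g(\theta)|)\rfloor$ and draws the level $k\ge\tilde k$ with probability $\frac34\,4^{\tilde k-k}$. It applies under the generalized smoothness condition of \cite{Zhang},
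\begin{equation}\label{eq:L01}
U\in C^2,\qquad|\nabla^2U|_\op\le L_0+L_1|g|\quad\text{for some }L_0,L_1\ge0 .
\end{equation}

\begin{corollary}\label{cor:grad}
Suppose that \eqref{P} and \eqref{eq:L01} hold, with $U$ not necessarily convex. For every $h$ and $M$, the gradient rule gives $\gap(P)>0$, and the stationary mean number of gradient evaluations per transition is finite.
\end{corollary}

\begin{remark}
The gap bounds use only the first block. Doubling cannot decrease the gap, but we do not quantify its benefit. Our rules also take smaller steps than an energy-error search would. On a standard normal target with $h=1$, the curvature rule takes order $d$ steps per block, rather than order $d^{1/4}$. We prove no gap for the energy-error search itself.
\end{remark}

\section{A funnel posterior}

\subsection{Target distribution}

Neal's funnel \cite{Neal03} has variables $\omega\sim\mathrm{normal}(0,9)$ and $x\mid\omega\sim\mathrm{normal}(0,e^\omega I_n)$, where the second arguments are covariances. Since $x$ has no exponential moments, \eqref{P} fails and our results do not apply to this prior. We consider the posterior after each $x_i$ is observed with standard normal noise, all observations being zero. Then $d=n+1$ and, up to a constant,
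\begin{equation}\label{eq:funnel}
U(\omega,x)=\frac{\omega^2}{18}+\frac{n\omega}2+\frac{(1+e^{-\omega})|x|^2}2 .
\end{equation}
The narrow neck remains, and the Hessian is unbounded both above and below.

\subsection{Spectral gap with step-size adaptation}

\begin{corollary}
For \eqref{eq:funnel}, the curvature rule with $L=2(1+e^{-\omega})(1+|x|^2)$ and $\Lambda_0=\sqrt2$ gives $\gap(P)\ge c/(d(d+h^{-2}))$. The stationary mean cost per transition is finite.
\end{corollary}

\begin{proof}
Put $s=e^{-\omega}$ and $\sigma=(1+s)^{-1/2}$. Under $\mu$ we have $x=\sigma\xi$, with $\xi$ standard normal and independent of $\omega$. The density of $\omega$ is proportional to $e^{-\omega^2/18}(1+e^\omega)^{-n/2}$, so its potential has second derivative at least $1/9$.

A potential with Hessian at least $\kappa I$ has Poincar\'e constant at most $1/\kappa$ \cite{BGL}. Since $\sigma\le1$ and $|\sigma'|\le1/3$, decomposing the variance conditionally on $\omega$ gives
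\[
\Var_\mu u\le\|\nabla_xu\|^2+9\,\E\Big[\E\big(\partial_\omega u+\sigma'\xi\cdot\nabla_xu\mid\omega\big)^2\Big]\le(10+n)\|\nabla u\|^2 .
\]

To verify \eqref{B}, evaluate the Hessian on a vector $(t,v)\in\R\times\R^n$:
\[
\big(\tfrac19+\tfrac12s|x|^2\big)t^2-2st\,x\cdot v+(1+s)|v|^2\ \ge\ -\tfrac12s|x|^2t^2 .
\]
Gaussian integration by parts gives $\E|\xi|^2\phi^2=n\E\phi^2+2\E\,\phi\,\xi\cdot\nabla_\xi\phi$, and hence $\E|\xi|^2\phi^2\le2n\E\phi^2+4\E|\nabla_\xi\phi|^2$. Apply this conditionally on $\omega$ with $\phi=\partial_\omega u$. As $s\sigma^2\le1$ and $s\sigma^4\le1/4$,
\[
\int\tfrac12s|x|^2(\partial_\omega u)^2\,d\mu\le n\|\nabla u\|^2+\tfrac12\|\nabla^2u\|^2 .
\]
Bochner's formula \eqref{eq:bochner} now gives \eqref{B} with $K=2n$.

Finally, $|\nabla^2U|_\op\le\frac19+\frac12s|x|^2+s|x|+1+s\le L$, and $\log L$ is $\sqrt2$-Lipschitz. The function $A$ is bounded by a polynomial in $|\omega|$, $s$ and $|x|$, so all its moments are finite. Corollary~\ref{cor:curv} completes the proof.
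\end{proof}

\section{One-dimensional normal}

Because \texttt{adaptNUTS} selects only coarse iterates, accurate integration can trap it at a resonance. This rules out Theorem~\ref{thm:convex} for that sampler.

\begin{proposition}\label{prop:nogap}
For every $h>0$, $M\ge2$ and $a_{\min}\in(0,1)$, \texttt{adaptNUTS} has spectral gap zero on the centered normal target on $\R$ with standard deviation $h/(2\pi)$.
\end{proposition}

\begin{proof}
Rescale position and time so that the target is standard normal and $h=2\pi$. Let $t$ be large, $\theta\in I_t=[t,t+1/t]$ and $|\rho|\le\sqrt t$. At level $k$ the step size is $\tau=2\pi2^{-k}$, and the iterates $z_n=\Phi_\tau^n(\theta,\rho)$ satisfy $H(z_n)-H(z_0)=\tau^2(\theta_n^2-\theta^2)/8$. Since $M\ge2$, the search inspects every fine iterate of at least one coarse step.

If $k=1$, then $\theta_{\pm1}=(1-\pi^2/2)\theta\pm\pi\rho$, so $\theta_{\pm1}^2\ge4\theta^2$. If $k\ge2$, then
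\[
\theta_n=\theta\cos n\varphi+\rho\,(1-\tau^2/4)^{-1/2}\sin n\varphi,\qquad\varphi=2\arcsin(\tau/2)\ge\tau .
\]
Some $n\in[0:2^k]$ has $|n\varphi-\pi/2|\le\varphi/2$. For this $n$ we have $|\cos n\varphi|\le\tau/2\le\pi/4$, and so $\theta_{\pm n}^2\le0.7\,\theta^2$. At every level, the energy range is therefore at least $\tau^2t^2/30$. It follows that the step size used is $\tau=O(1/t)$.

Now $2^k\varphi=2\pi+O(\tau^2)$, so each coarse iterate in the orbit is within $O(t\tau^4+\sqrt t\,\tau^2)=O(t^{-3/2})$ of $\theta$. The density $\mu$ varies by a bounded factor on $I_t$. Started from $\mu$ conditioned on $I_t$, the chain thus leaves $I_t$ in one transition with probability at most $\mathbb P(|\rho|>\sqrt t)+O(t^{-1/2})$. Hence $\cE(\one_{I_t})/\Var_\mu\one_{I_t}\to0$.
\end{proof}

\appendix

\section{Reversibility and spectral gap of Algorithm 1}\label{app}

\subsection{Notation}

We write $X\lesssim Y$ for $X\le CY$. Let $\gamma$ be the standard normal density on $\R^d$, and put $w(\theta,\rho)=\mu(\theta)\gamma(\rho)$. Functions of $\theta$ are also regarded as functions of $z=(\theta,\rho)$. For a function $F$ of $z$ and a vector field $V$ on $\R^d$, set
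\[
\|F\|_{1/w}^2=\int\frac{F^2}{w}\,dz,\qquad \dv_\mu V=\dv V-g\cdot V,\qquad
\|V\|_*=\|\dv_\mu V\|+\|\nabla V\|+h^{-1}\|V\| .
\]
When a label is fixed, we drop it from $R,r,\delta,S,\Omega$ and write $\Phi=\Phi_\tau$. Note that $N\ge2$, $R\ge5$, $r=\tau R$ and $1/N=\tau/h$. For a regular rule, define
\[
\cE_\alpha(f)=\frac1N\int\min_{b\in\R}\sum_{n=0}^{N-1}(w\one_\Omega)(\Phi^nz)\,\big(f(\Phi^nz)-b\big)^2\,dz .
\]

\subsection{Proof of reversibility}

We show that Step 4 is a Gibbs update. For a fixed step size, Balasubramanian \cite{Bala} proves positivity by a similar projection argument.

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Let $\theta\sim\mu$. By volume preservation, the triple $(\alpha,z_0,n_0)$ has density
\begin{equation}\label{eq:joint}
(2^MN)^{-1}\,w(z_{n_0})\,p\big(\alpha\mid z_{n_0},B(n_0)\big),\qquad z_{n_0}=\Phi^{n_0}z_0,
\end{equation}
with respect to Lebesgue and counting measure.

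Call a node admissible if it has no turning proper subnode. Blocks are admissible, and so are subnodes of admissible nodes. Step 3 therefore returns the largest admissible node containing $n_0$. Any two nodes are nested or disjoint, so the maximal admissible nodes partition the root. This partition depends only on $(\alpha,z_0)$.

Consequently, given $\mathcal O=(\alpha,z_0,I)$, the law of $n_0$ is proportional to \eqref{eq:joint} on $I$. This is the law sampled in Step 4. The input and output of the algorithm are thus conditionally independent and identically distributed given $\mathcal O$. Hence
\[
\langle f_1,Pf_2\rangle=\E\big[\E(f_1(\theta)\mid\mathcal O)\,\E(f_2(\theta)\mid\mathcal O)\big],
\]
which is symmetric, and nonnegative when $f_1=f_2$.
\end{proof}

\subsection{Proof of the gap bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $f\in L^2(\mu)$. The preceding proof gives $\cE(f)=\E\Var(f(\theta)\mid\mathcal O)$. Conditioning also on the block containing $n_0$ can only reduce this expectation. By \eqref{eq:joint},
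\[
\cE(f)\ge\sum_\alpha\frac1{2^MN}\sum_{\text{blocks }I}\int\min_b\sum_{n\in I}w(z_n)\,p(\alpha\mid z_n,B(n))\,(f(z_n)-b)^2\,dz_0 .
\]
Apply (R1), and shift each of the $2^M$ blocks to $[0:N-1]$ by volume preservation. This yields
\begin{equation}\label{eq:compare}
\cE(f)\ge a\sum_\alpha\cE_\alpha(f).
\end{equation}

Let $u\in C_c^\infty$ and $V_\alpha=\chi_\alpha\nabla u$. Only finitely many $V_\alpha$ are nonzero, and $\sum_\alpha\dv_\mu V_\alpha=\cL u$. Since $\sum_\alpha\chi_\alpha^2\le1$, the product rule gives
\[
\sum_\alpha\|V_\alpha\|_*^2\lesssim\|\cL u\|^2+\|\nabla^2u\|^2+(\Lambda^2+h^{-2})\|\nabla u\|^2 .
\]
By \eqref{P}, $\|\nabla u\|^2=-\langle u-\int u\,d\mu,\cL u\rangle\le\sqrt{C_P}\,\|\nabla u\|\,\|\cL u\|$. Together with \eqref{B}, this shows that
\[
\sum_\alpha\|V_\alpha\|_*^2\lesssim T\|\cL u\|^2,\qquad T=1+C_P(h^{-2}+K+\Lambda^2).
\]
Lemma~\ref{lem:label}, the Cauchy--Schwarz inequality and \eqref{eq:compare} now give
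\[
|\langle f,\cL u\rangle|\lesssim\sum_\alpha\cE_\alpha(f)^{1/2}\|V_\alpha\|_*\lesssim\big(T\cE(f)/a\big)^{1/2}\|\cL u\| .
\]
By Lemma~\ref{lem:dense}, we may let $\cL u$ tend to $f-\int f\,d\mu$. Hence $\Var_\mu f\lesssim T\cE(f)/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By Lemmas~\ref{lem:bochner} and~\ref{lem:shell}, Theorem~\ref{thm:gap} applies with $K=0$, $a=1/3$ and $\Lambda=\sqrt2/h$.
\end{proof}

\subsection{Lemmas related to a single label}

The main estimate is the following.

\begin{lemma}\label{lem:label}
Suppose that the label $\alpha$ satisfies (R2) and (R3). For every $f\in L^2(\mu)$ and every Lipschitz vector field $V$ with compact support in $S$,
\[
|\langle f,\dv_\mu V\rangle|\lesssim\cE_\alpha(f)^{1/2}\,\|V\|_* .
\]
\end{lemma}

We will write the left side exactly as an integral of $f\circ\Phi-f$ against a function $J$ that changes little in one leapfrog step. Summation by parts along a block (Lemma~\ref{lem:block}) then gives the bound.

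\begin{proof}
Use the notation of \eqref{eq:leapfrog}, and put $\theta_t=\theta+tq$ for $0\le t\le\tau$. Each map $z\mapsto(\theta_t,q)$ preserves Lebesgue measure. By Fubini's theorem, for almost every $z$ the chain rule for $U$ and $V$ therefore holds at almost every point of the segment $(\theta_t)$. Pointwise statements below are meant almost everywhere.

Let $\cZ$ be the set of $z$ such that $z$ or $\Phi z$ lies in $S\times\{|\rho|\le R+1\}$. By (R2), $\tau|g|\le1/R$ on $\Omega$. For $z\in\cZ$ it follows that $|q|<2R$, so the segment lies in $\Omega$ and $U$ varies by at most $2$ along it. The momenta $\rho,q,\rho'$ have norm at most $2R$ and differ by at most $1/R$. Thus
\begin{equation}\label{eq:comparable}
w(z),\ w(\Phi z)\text{ and }w(\theta_t,q)\text{ agree up to a factor }e^4\text{ on }\cZ .
\end{equation}
Gaussian concentration states that $\mathbb P(|\rho|\ge\sqrt d+t)\le e^{-t^2/2}$ for standard normal $\rho$ \cite{BGL}. Hence $\mathbb P(|\rho|\ge R-1)\le e^{-9k/2}\le N^{-4}$. By the Cauchy--Schwarz inequality in $\rho$,
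\begin{equation}\label{eq:tail}
\big\|w\,\one_{\{|\rho|\ge R-1\}}\,\rho\cdot V\big\|_{1/w}\lesssim N^{-1}\|V\|\le\tau\|V\|_* .
\end{equation}

\textbf{Step 1: an exact identity.}
Let $\bar g(\theta)$ be the average of $g$ over the ball of radius $r$ about $\theta$. It is locally Lipschitz. Its derivative in a unit direction $e$ is $(d/r)\,\E[(g(\theta+r\nu)-g(\theta))\,\nu\cdot e]$, where $\nu$ is uniform on the unit sphere. Since $\E|\nu\cdot e|\le d^{-1/2}$ and $R\ge\sqrt d$,
\begin{equation}\label{eq:gbar}
|\bar g-g|\le\delta,\qquad|D\bar g|_\op\le\delta/\tau .
\end{equation}
Let $\gamma_R$ be the value of $\gamma$ on the sphere of radius $R$, and put $\varphi=(\gamma-\gamma_R)_+$. Integrating over the ball of radius $R-1$ shows that $m:=\int\varphi\ge(1-e^{-(2R-1)/2})(1-N^{-4})\ge1/2$. Define
\[
Q(\theta,\theta')=\tau^{-d}\varphi(\bar\rho),\qquad\bar\rho=\frac{\theta'-\theta}{\tau}+\frac\tau2\,\bar g(\theta).
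\]
The field $\mu(\theta)V(\theta)Q(\theta,\theta')$ is Lipschitz with compact support. Its divergence in $\theta$ integrates to $0$ over $\theta$. Because $\int\nabla\varphi=0$, it integrates to $m\,\mu\dv_\mu V$ over $\theta'$. Therefore
\[
\iint\dv_\theta(\mu VQ)\,\big(f(\theta')-f(\theta)\big)\,d\theta\,d\theta'=-m\,\langle f,\dv_\mu V\rangle .
\]
Substitute $\theta'=\theta+\tau\rho-\tau^2g(\theta)/2$, so that $\bar\rho=\rho+\tau(\bar g-g)/2$. We obtain
\begin{equation}\label{eq:identity}
\int J\,(f\circ\Phi-f)\,dz=-m\tau\,\langle f,\dv_\mu V\rangle,
\end{equation}
where
\[
J(\theta,\rho)=\mu\Big[\tau\varphi(\bar\rho)\dv_\mu V+\one_{\{|\bar\rho|<R\}}\,\gamma(\bar\rho)\,\bar\rho\cdot\big(V-\tfrac{\tau^2}2(D\bar g)V\big)\Big].
\]

\textbf{Step 2: the leading part of $J$.}
Put $j=w\,\rho\cdot V$, $j_R=\one_{\{|\rho|<R\}}j$ and $\varepsilon=J-j_R$. On $S$, (R2) gives $\tau R\delta\le2$, so $|\bar\rho-\rho|\le\tau\delta/2\le1/R$. Hence $J$, $j_R$ and $\varepsilon$ vanish outside $S\times\{|\rho|\le R+1\}$. On that set, $|\log\gamma(\bar\rho)-\log\gamma(\rho)|\le\tau R\delta\le2$. The indicators in $J$ and $j_R$ differ only if $|\rho|\ge R-1$. Using \eqref{eq:gbar}, we find
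\[
|\varepsilon|\lesssim w\Big[\tau|\dv_\mu V|+\tau R\delta\,\big(|V|+|\rho\cdot V|\big)+\one_{\{|\rho|\ge R-1\}}|\rho\cdot V|\Big].
\]
Since $\int(\rho\cdot V)^2\gamma\,d\rho=|V|^2$, condition (R3) and \eqref{eq:tail} give
\begin{equation}\label{eq:eps}
\|\varepsilon\|_{1/w}\lesssim\tau\|V\|_*,\qquad N^{-1}\|J\|_{1/w}\lesssim\tau\|V\|_* .
\end{equation}

\textbf{Step 3: the change of $j_R$ in one step.}
The function $j_R\circ\Phi-j_R$ vanishes off $\cZ$. On $\cZ$, with primes denoting values at $\Phi z$,
\begin{equation}\label{eq:three}
|j_R\circ\Phi-j_R|\le\one_{\{|\rho|\ge R-1\}}|j|+|w'-w|\,|\rho\cdot V|+w'\,|\rho'\cdot V'-\rho\cdot V| .
\end{equation}
We show that each term, restricted to $\cZ$, has $\|\cdot\|_{1/w}$-norm at most $C\tau\|V\|_*$. For the first term this is \eqref{eq:tail}.

The second term vanishes unless $\theta\in S$. Write $g_t=g(\theta_t)$ and $V_t=V(\theta_t)$. By \eqref{eq:leapfrog},
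\[
H'-H=\int_0^\tau\Big(g_t-\frac{g+g'}2\Big)\cdot q\,dt+\frac{\tau^2}8\big(|g'|^2-|g|^2\big),
\]
so $|H'-H|\le4\tau R\,\delta(\theta)$. By \eqref{eq:comparable}, $|w'-w|\lesssim w\,\tau R\delta$, and (R3) gives the required bound.

For the third term, \eqref{eq:leapfrog} gives
\begin{align*}
\rho'\cdot V'-\rho\cdot V&=q\cdot(V'-V)-\tfrac\tau2(g\cdot V+g'\cdot V')\\
&=\int_0^\tau\big(q\cdot\nabla V(\theta_t)q-g_t\cdot V_t\big)\,dt+\int_0^\tau\Big(g_t\cdot V_t-\frac{g\cdot V+g'\cdot V'}2\Big)dt .
\end{align*}
Because $|g|\,|q|\le2/\tau$,
\[
|g_t\cdot V_t-g\cdot V|\le|g_t-g|\,|V_t|+|g|\,|V_t-V|\le\delta(\theta_t)|V_t|+\frac2\tau\int_0^\tau|\nabla V(\theta_s)|\,ds .
\]
The same bound holds with $g'\cdot V'$ in place of $g\cdot V$. Thus
\[
|\rho'\cdot V'-\rho\cdot V|\le\int_0^\tau\Psi(\theta_t,q)\,dt,\qquad
\Psi(\theta,q)=|q\cdot(\nabla V)q-g\cdot V|+\delta|V|+2|\nabla V| .
\]
By Minkowski's inequality, \eqref{eq:comparable} and the change of variables $z\mapsto(\theta_t,q)$, the third term has norm at most $C\tau\|\Psi\|_{L^2(w)}$. For standard normal $q$, the variable $q\cdot(\nabla V)q-g\cdot V$ has mean $\dv_\mu V$ and variance at most $2|\nabla V|^2$. With (R3), this gives $\|\Psi\|_{L^2(w)}\lesssim\|V\|_*$.

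\textbf{Step 4: conclusion.}
Volume preservation, \eqref{eq:comparable}, \eqref{eq:eps} and Step 3 give
\[
\|J-J\circ\Phi^{-1}\|_{1/w}=\Big(\int\frac{(J\circ\Phi-J)^2}{w\circ\Phi}\,dz\Big)^{1/2}\lesssim\|j_R\circ\Phi-j_R\|_{1/w}+\|\varepsilon\|_{1/w}\lesssim\tau\|V\|_* .
\]
The function $J$ is bounded, has bounded support and vanishes off $\cZ$. Lemma~\ref{lem:block} and \eqref{eq:eps} therefore bound the left side of \eqref{eq:identity} in absolute value by $C\tau\,\cE_\alpha(f)^{1/2}\|V\|_*$. Divide by $m\tau$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $J$ be bounded and measurable with bounded support. Suppose that $J(z)=0$ unless the positions of both $z$ and $\Phi z$ lie in $\Omega$. Then for $f\in L^2(\mu)$,
\[
\Big|\int J\,(f\circ\Phi-f)\,dz\Big|\le\cE_\alpha(f)^{1/2}\Big(2\|J-J\circ\Phi^{-1}\|_{1/w}+\frac4N\|J\|_{1/w}\Big).
\]
\end{lemma}

\begin{proof}
Let a subscript $n$ on $J$, $f$ or $w$ denote evaluation at $\Phi^nz$. Put $\psi_n=\min(n+1,N-1-n)$ for $n\in[-1:N-1]$. Then $\psi_{-1}=\psi_{N-1}=0$ and $\sum_n\psi_n=N^2/4$. For every $b\in\R$,
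\[
\sum_{n=0}^{N-2}\psi_nJ_n(f_{n+1}-f_n)=\sum_{n=0}^{N-1}(f_n-b)D_n,\qquad D_n=\psi_{n-1}J_{n-1}-\psi_nJ_n .
\]
Here $D_n=0$ unless the position of $\Phi^nz$ lies in $\Omega$, and $|D_n|\le\frac N2|J_n-J_{n-1}|+|J_n|$. Apply the Cauchy--Schwarz inequality in $n$ with weights $w_n$, and minimize over $b$. Then integrate over $z$ and apply the inequality again. By volume preservation,
\[
\frac{N^2}4\Big|\int J(f\circ\Phi-f)\,dz\Big|\le\big(N\cE_\alpha(f)\big)^{1/2}N^{1/2}\Big(\frac N2\|J-J\circ\Phi^{-1}\|_{1/w}+\|J\|_{1/w}\Big).\qedhere
\]
\end{proof}

\subsection{Lemmas related to \texorpdfstring{$\cL$}{L}}

The arguments in this subsection are standard; compare \cite{BK,Villani}. We include them to cover the regularity assumed here.

\begin{lemma}\label{lem:dense}
The set $\{\cL u:u\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\mu)$.
\end{lemma}

\begin{proof}
Each $\cL u$ has mean zero. Suppose that $v\in L^2(\mu)$ is orthogonal to all of them. Then $\Delta(v\mu)=-\dv(gv\mu)$ as distributions, and $gv\mu\in L^2_{\rm loc}$. Interior regularity for the Laplacian gives $v\mu\in H^1_{\rm loc}$, so $v\in H^1_{\rm loc}$. Hence $\int\nabla v\cdot\nabla u\,d\mu=0$ for all compactly supported $u\in H^1$. Taking $u=\zeta^2v$ with $\zeta\in C_c^\infty$ gives $\|\zeta\nabla v\|\le2\|v\nabla\zeta\|$. Let $\zeta$ increase to $1$ with $\sup|\nabla\zeta|\to0$. It follows that $v$ is constant.
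\end{proof}

\begin{lemma}\label{lem:bochner}
If $U$ is convex, then \eqref{B} holds with $K=0$. Under \eqref{eq:L01}, it holds with $K=3L_0+7dL_1^2$, and $\|g\|<\infty$. If $U\in C^2$ and $|\nabla^2U|_\op\le L$, then $\|g\|^2\le d\int L\,d\mu$.
\end{lemma}

\begin{proof}
For $U\in C^2$ and $u\in C_c^\infty$, the integrated Bochner formula \cite{BGL} is
\begin{equation}\label{eq:bochner}
\|\cL u\|^2=\|\nabla^2u\|^2+\int\nabla u\cdot(\nabla^2U)\nabla u\,d\mu .
\end{equation}
If $U$ is convex, apply it to mollifications of $U$. These are convex and converge locally uniformly, and their gradients converge to $g$ almost everywhere and locally boundedly. In the limit, $\|\nabla^2u\|\le\|\cL u\|$.

Now let $U\in C^2$, and let $\phi$ be a smooth, compactly supported scalar or vector function. Put $X=\|\,|g|\phi\|$. Integration by parts gives
\begin{equation}\label{eq:hardy}
X^2=\int\big(|\phi|^2\Delta U+g\cdot\nabla|\phi|^2\big)\,d\mu\le d\int|\nabla^2U|_\op|\phi|^2\,d\mu+2X\|\nabla\phi\| .
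\end{equation}
Taking for $\phi$ the cutoffs $\zeta$ of the previous proof gives the last claim.

Under \eqref{eq:L01}, inequality \eqref{eq:hardy} implies $X\le(\sqrt{dL_0}+dL_1)\|\phi\|+2\|\nabla\phi\|$. The same cutoffs show that $\|g\|<\infty$. Taking $\phi=\nabla u$ and using \eqref{eq:bochner},
\begin{align*}
\|\nabla^2u\|^2&\le\|\cL u\|^2+L_0\|\nabla u\|^2+L_1X\|\nabla u\|\\
&\le\|\cL u\|^2+\big(L_0+L_1\sqrt{dL_0}+(d+2)L_1^2\big)\|\nabla u\|^2+\tfrac12\|\nabla^2u\|^2 .
\end{align*}
Rearranging gives \eqref{B} with the stated $K$.
\end{proof}

\subsection{Lemmas related to the step-size rules}

\begin{lemma}\label{lem:shell}
If $U$ is convex, then the shell rule is $(1/3,\sqrt2/h)$-regular.
\end{lemma}

\begin{proof}
Take $\chi_\alpha(\theta)=\big(1-\big||\theta|/h-\alpha\big|\big)_+$. These functions sum to one, and $\sum_\alpha|\nabla\chi_\alpha|^2\le2/h^2$. Fix $\alpha\ge0$, since $\chi_{-1}=0$. Put $G=\Gamma_\alpha/h$ and $s=4r\sqrt d$.

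By \eqref{eq:shell}, $2r\le s\le4hR^2/N<h/2$. The $s$-neighborhood of $S$ therefore lies in $\{\big||\theta|/h-\alpha\big|<3/2\}$. On this set $|j(\theta)-\alpha|\le1$ and $|\theta|\le b$. In particular, (R1) holds with $a=1/3$.

Let $\bar U$ be the maximum in \eqref{eq:shell}. The convex hull of the points $\pm2\sqrt d\,be_i$ contains the ball of radius $2b$, so $U\le\bar U$ on that ball. If $|\theta|\le b$ and $|e|=1$, convexity gives
\[
b\,g(\theta)\cdot e\le U(\theta+be)-U(\theta)\le\bar U-\big(2U(0)-U(-\theta)\big)\le2(\bar U-U(0)).
\]
Thus $|g|\le G$ on the $s$-neighborhood of $S$. Since $rG=R\Gamma_\alpha/N\le1$, (R2) follows.

For (R3), fix $\theta$ and put $D(v)=U(\theta+v)-U(\theta)-g(\theta)\cdot v$. This function is convex and nonnegative. If $|v|<2r$ and $|e|=1$, then $v+2re$ lies in the convex hull of the points $\pm se_i$, so
\[
2r\,e\cdot\big(g(\theta+v)-g(\theta)\big)\le D(v+2re)-D(v)\le\max_{i,\pm}D(\pm se_i).
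\]
Bounding the maximum by the sum gives
\[
2r\,\delta(\theta)\le\sum_{i=1}^d\big(U(\theta+se_i)+U(\theta-se_i)-2U(\theta)\big).
\]
Multiply by $\phi=\mu|V|^2$, which is Lipschitz with compact support in $S$, and integrate:
\[
2r\int\delta\phi\,d\theta\le-\sum_i\int\big(U(\theta+se_i)-U(\theta)\big)\big(\phi(\theta+se_i)-\phi(\theta)\big)\,d\theta\le s^2G\sqrt d\int|\nabla\phi|\,d\theta .
\]
Also $\delta\le2G$ on $S$, and $\int|\nabla\phi|\,d\theta\le G\|V\|^2+2\|V\|\|\nabla V\|$. Using $d\le R^2$ and $\Gamma_\alpha\ge1$, we conclude that
\begin{align*}
\|R\delta V\|^2&\le16R^2r\,d^{3/2}G^2\big(G\|V\|^2+2\|V\|\|\nabla V\|\big)\\
&\le\frac{16R^6\Gamma_\alpha^3}{N}\big(h^{-2}\|V\|^2+2h^{-1}\|V\|\|\nabla V\|\big).
\end{align*}
By \eqref{eq:shell}, this is at most $(h^{-1}\|V\|+\|\nabla V\|)^2$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $U\in C^2$, and let $\ell:\R^d\to[0,\infty)$ be $\lambda$-Lipschitz with
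\begin{equation}\label{eq:level}
2^\ell\ge2^9(d+\ell)F,\qquad F=1+h\lambda+h^2|\nabla^2U|_\op+h|g|/\sqrt d .
\end{equation}
Suppose that the labels are the levels, and that $p(k\mid\theta,\rho,B)\ge a$ whenever $|k-\ell(\theta)|<3/2$. Then the rule is $(a,\sqrt2\lambda)$-regular.
\end{lemma}

\begin{proof}
By \eqref{eq:level}, $\ell\ge9$. The functions $\chi_k=(1-|\ell-k|)_+$, $k\ge1$, therefore sum to one, and $\sum_k|\nabla\chi_k|^2\le2\lambda^2$ almost everywhere. Fix $k$ with $S\ne\emptyset$. Wherever $|\ell-k|<3/2$, we have $R^2\le17(d+k)\le34(d+\ell)$ and $N\ge2^\ell/3$. Hence $N\ge5R^2F$ at all such points.

Applying this at a point of $S$ gives $2r\lambda=2Rh\lambda/N<1/2$. Thus $|\ell-k|<3/2$ on $\Omega$, which proves (R1). On $\Omega$ we then have $r|g|=Rh|g|/N\le\sqrt d/(5R)\le1$, which is (R2). On $S$,
\[
R\delta\le2Rr\sup_\Omega|\nabla^2U|_\op=\frac{2hR^2}{N}\sup_\Omega|\nabla^2U|_\op\le\frac1h,
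\]
which implies (R3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curv}]
Almost everywhere, $|\nabla A|\le h^2L\Lambda_0+hL\le(\Lambda_0+h^{-1})A$. Since $y\ge12$, the function $\ell$ in \eqref{eq:envelope} is $\lambda$-Lipschitz with $\lambda=2(\Lambda_0+h^{-1})$. Moreover $F\le3A$, $d+\ell\le\frac52(d+y)$ and $2^\ell=2^{12}A(d+y)$, so \eqref{eq:level} holds. Lemma~\ref{lem:level} with $a=1/3$ and Theorem~\ref{thm:gap} give the gap bound.

The cost bound follows from $N\le2^{\ell+3/2}\lesssim A(d+\log A)$. Finally, Lemma~\ref{lem:bochner} gives $h\|g\|/\sqrt d\le(1+h^2\int L\,d\mu)/2$, which yields the bound on $\int A\,d\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
Put $\ell=2\log_2(2+|g|)+\ell_0$ with $\ell_0\ge2$. By \eqref{eq:L01}, $\ell$ is Lipschitz with constant $\lambda=3(L_0+L_1)$, and $F\le C_1(2+|g|)$ for some $C_1$ independent of $\ell_0$. Also $d+\ell\le(d+\ell_0+2)(2+|g|)$. Hence \eqref{eq:level} holds once $\ell_0$ is so large that $2^{\ell_0}\ge2^9C_1(d+\ell_0+2)$.

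If $|k-\ell|<3/2$, then $0\le k-\tilde k\le\ell_0+3$. Lemma~\ref{lem:level} therefore applies with $a=\frac34\,4^{-\ell_0-3}$. Lemma~\ref{lem:bochner} supplies \eqref{B}, and Theorem~\ref{thm:gap} gives a positive gap. The mean of $N$ given $\theta$ is $\frac32\,2^{\tilde k}\le\frac32(2+|g|)^2$, which is $\mu$-integrable by Lemma~\ref{lem:bochner}.
\end{proof}

\end{document}
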